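# On the Necessity of Jacobian Evaluations for the Monotone Variational Inequality Problem in High Dimension

Claude

*Autonomous unpublished manuscript*

## RÉSUMÉ

Nous étudions si des évaluations de fonction peuvent remplacer les jacobiennes dans la résolution d'une inégalité variationnelle monotone sur un convexe compact. La précision ε est rapportée à une borne des deux premières dérivées qui ne dépend pas des coordonnées. En dimension assez grande devant le nombre d'évaluations permises et devant 1/ε, toute méthode déterministe exige, au pire cas, de l'ordre de 1/ε jacobiennes, et la méthode de Newton amortie atteint ce nombre. Nous encadrons ensuite le nombre d'évaluations qui permet de s'en passer.

## ABSTRACT

We ask whether the Jacobians used by descent Newton methods for monotone variational inequalities on compact convex sets can be traded for function evaluations. Accuracy is measured by the gap function, relative to a coordinate-free bound $M$ on the first two derivatives of the mapping along the feasible set.

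We first give a damped Newton method that reaches gap $\varepsilon M$ with $O(1/\varepsilon)$ Jacobians. Our main result is that, for every $k$, a deterministic method allowed $k$ additional function evaluations still needs of the order of $1/\varepsilon$ Jacobians on some polytope of dimension polynomial in $k$ and $1/\varepsilon$.

We also bound the number of function evaluations that lets a deterministic method dispense with Jacobians. For a fixed small $\varepsilon$ and the worst feasible set of dimension $n$, it lies between $\sqrt{n/\ln n}$ and $n^{2/3}$, up to constant factors. The lower bound holds for affine mappings, and the exact exponent is left open. For affine mappings on a unit simplex with $m$ vertices, the number is of order $\ln m$.

**Key words:** Variational inequalities, Descent Newton method, Oracle complexity, Simplicial decomposition, Network equilibrium problem.

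## 1 Introduction

Let $\Omega\subset R^n$ be nonempty, convex and compact, and let $s$ be a smooth mapping that is monotone on $\Omega$. We study the cost of approximating a point $v^*\in\Omega$ with

$$s(v^*)^T(v-v^*)\ge 0,\quad \forall v\in\Omega. \tag{1}$$

When $\nabla s$ is symmetric, (1) is a convex program. The Frank–Wolfe method then needs a number of evaluations of $s$ that depends only on the relative accuracy, whatever the size and shape of $\Omega$ (Jaggi, 2013). Asymmetric network equilibrium models have no objective function, and it is natural to ask what this loss costs.

Three lines of work bear on the question. The first consists of descent methods on gap functions. Some use the Newton direction (Marcotte and Dussault, 1987, Taji et al., 1993), and others use only values of $s$ (Fukushima, 1992, Zhu and Marcotte, 1993). Wu (1992) treated both kinds for merely monotone mappings, inside the simplicial decomposition of Lawphongpanich and Hearn (1984). He found Newton directions more effective but more expensive.

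The second is the complexity theory for a fixed norm, chiefly the Euclidean one. There, function values give a rate that is independent of the dimension (Nemirovski, 2004), and Jacobians only improve the exponent (Monteiro and Svaiter, 2012, H. Zhang et al., 2026, X. Zhang et al., 2026, Jiang and Yoon, 2026). Jacobians can also be reused or learned (Chen et al., 2025, Jiang and Mokhtari, 2024). Matrix games have been studied by Hadiji et al. (2023), Kornowski and Shamir (2025), Karmarkar et al. (2026) and Wu and Fang (2026). To our knowledge, their lower bounds do not grow with the size of the game at a fixed accuracy.

The third is the affine-invariant theory of Doikov and Nesterov (2023), with the non-Euclidean lower bounds of Guzmán and Nemirovski (2015) and Contreras et al. (2024). It concerns convex minimization.

We adopt the affine-invariant viewpoint. Its constant $M$, defined in section 2, is the same for arc flows and for the weights used in simplicial decomposition. For a target gap $\varepsilon M$ with $\varepsilon$ small, our results are the following:

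- if $n\ge C((k+1)/\varepsilon)^{13}$, then on some polytope every deterministic method with $k$ function evaluations needs $c/\varepsilon$ Jacobians, which matches the damped Newton method up to a constant (Propositions 5.3 and 3.1);
- without Jacobians, a deterministic method needs of the order of $\min\{n/\ln n,\sqrt{n/(\varepsilon\ln n)}\}$ evaluations on some polytope, even for affine mappings (Proposition 4.3);
- on affine mappings and at a fixed accuracy, randomized methods also need a number of evaluations that grows as a power of $n$ (Proposition 4.5);
- on every $\Omega$, $O((n/\varepsilon)^{2/3})$ evaluations suffice for affine mappings and $O(n^{2/3}\varepsilon^{-5/3})$ for smooth ones (Proposition 3.2);
- on a unit simplex with $m$ vertices, the factor $\ln m$ in the bound for entropic methods cannot be removed by any deterministic method without Jacobians (Proposition 4.4).

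In the worst case, therefore, asymmetry makes Jacobians necessary for a guarantee that is independent of the dimension, and reusing or updating them saves at most a constant factor.

Section 2 fixes the setting and section 3 gives the methods. Section 4 treats affine mappings, section 5 proves the lower bound on the number of Jacobians, and section 6 concludes.

## 2 Preliminaries and results

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\mathbf 1$ for the vector of ones. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The gap function is

$$g(v)=\max_{u\in\Omega}s(v)^T(v-u).$$

For $s$ twice continuously differentiable near $\Omega$, let

$$M_1=\max|h_0^T\nabla s(v)h_1|,\qquad M_2=\max|h_0^T\nabla^2s(v)[h_1,h_2]|,$$

where $v\in\Omega$ and $h_0,h_1,h_2\in\Omega-\Omega$. We denote by $S(\Omega,M)$ the class of such mappings that are monotone on $\Omega$ and satisfy $\max\{M_1,M_2\}\le M$.

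A **$(k,j)$-method** knows $\Omega$ and $M$. It adaptively makes at most $k$ function evaluations, which return $s(z)$, and at most $j$ Jacobian evaluations, which return $s(z)$ and $\nabla s(z)$. It then returns a point of $\Omega$. All other computation is free, and methods are deterministic unless stated otherwise. Our lower bounds allow evaluations anywhere in $R^n$, while our methods evaluate only in $\Omega$.

**Proposition 2.1** *Let $\hat\Omega$ be convex and compact, let $E$ be a matrix with $E\hat\Omega=\Omega$, and put $\hat s(\lambda)=E^Ts(E\lambda)$. Then $\hat s$ is monotone on $\hat\Omega$, it has the same $M_1$ and $M_2$ as $s$, and its gap at $\lambda$ is $g(E\lambda)$. An evaluation for $\hat s$ is obtained from one evaluation of the same kind for $s$.*

**Proof.** Use the chain rule and $E(\hat\Omega-\hat\Omega)=\Omega-\Omega$. □

Taking the vertices of a polytope as the columns of $E$ transfers any lower bound on that polytope to a unit simplex.

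**Proposition 2.2** *If $\Omega$ has interior points, there are linear coordinates in which $\Omega-\Omega\subset\mathbb B$ and every matrix $X$ satisfies*

$$\|X\|_F\le n\max_{h,h'\in\Omega-\Omega}|h^TXh'|.$$

**Proof.** Choose coordinates in which $\mathbb B$ is the ellipsoid of least volume containing $\Omega-\Omega$. By the theorem of John (1948), $I=\sum_i\alpha_ih_ih_i^T$ for some $h_i\in\Omega-\Omega$ and $\alpha_i>0$ with $\sum_i\alpha_i=n$. Hence $\|X\|_F^2=\sum_{i,i'}\alpha_i\alpha_{i'}(h_i^TXh_{i'})^2$. □

## 3 A globally convergent method with and without Jacobians

Let $\ell_v(x)=s(v)+\nabla s(v)(x-v)$. We call $z\in\Omega$ a **$\delta$-Newton point** at $v$ if $\ell_v(z)^T(z-u)\le\delta$ for all $u\in\Omega$. One Jacobian evaluation determines a $0$-Newton point. By monotonicity,

$$x\mapsto \ell_v(x)^T(x-u)\ \text{ is convex on }\Omega. \tag{2}$$

**Proposition 3.1 (Global Convergence)** *Let $s\in S(\Omega,M)$, $v^0\in\Omega$ and $v^{l+1}=v^l+\frac{2}{l+2}(z^l-v^l)$, where $z^l$ is a $\delta$-Newton point at $v^l$. Then $g(v^j)\le\delta+2M/(j+2)$ for all $j\ge1$.*

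**Proof.** Put $\gamma=2/(l+2)$. For $u\in\Omega$, property (2) gives

$$\ell_{v^l}(v^{l+1})^T(v^{l+1}-u)\le(1-\gamma)g(v^l)+\gamma\delta.$$

Replacing $\ell_{v^l}$ by $s$ changes the left side by at most $M\gamma^2/2$. Thus $e_l=g(v^l)-\delta$ satisfies $e_{l+1}\le(1-\gamma)e_l+M\gamma^2/2$. We get $e_1\le M/2$, and the claim follows by induction from $(l+1)/(l+2)^2\le1/(l+3)$. □

We now find Newton points from function values. We restrict the problem to the affine hull of $\Omega$ and use the coordinates of Proposition 2.2.

**JFN**

| | | |
|---|---|---|
| Initialization | 1 | Given $v$ and $\delta$, let $R=(nM/\delta)^{2/3}$, $\alpha=\sqrt R/(nM)$ and $\tau=\min\{1,\delta/M,1/(4\sqrt R)\}$. Define $f(x)=s(v)+[s(v+\tau(x-v))-s(v)]/\tau$. Let $x^0=v$, $B=0$, $l=0$. |
| Iteration | 2 | If $l=\lceil R\rceil$, return the average of $w^0,\dots,w^{l-1}$. |
| | 3 | Find $w\in\Omega$ with $[f(x^l)+(B+I/\alpha)(w-x^l)]^T(u-w)\ge0$, $\forall u\in\Omega$. |
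| | 4 | Let $d=w-x^l$ and $e=f(w)-f(x^l)-Bd$. |
| | 5 | If $\alpha\lvert e\rvert\le\lvert d\rvert$, let $w^l=w$, let $x^{l+1}$ be the projection of $x^l-\alpha f(w)$ on $\Omega$, and increase $l$. Otherwise replace $B$ by the Frobenius projection of $B+ed^T/\lvert d\rvert^2$ on $\{X: X+X^T\succeq0\}$. |
| End Iteration | | |

**Proposition 3.2** *For $s\in S(\Omega,M)$, JFN returns a $\delta$-Newton point after at most $4(nM/\delta)^{2/3}+3$ function evaluations. Hence, for $0<\varepsilon\le1$, gap $\varepsilon M$ is reached without Jacobians in $Cn^{2/3}\varepsilon^{-5/3}$ evaluations. If $s$ is affine, $\min\{n+1,\,4(n/\varepsilon)^{2/3}+3\}$ evaluations suffice.*

**Proof.** Let $A=\nabla s(v)$. Then $A+A^T\succeq0$ and $\|A\|_F\le nM$. We have $f(w)-f(x^l)=\bar Ad$, where $\bar A$ is an average of Jacobians of $s$ at points of $v+\tau(\Omega-v)$. By Proposition 2.2, $\|\bar A-A\|_F\le n\tau M\le1/(4\alpha)$.

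Suppose that the test of step 5 fails, and put $\hat d=d/|d|$. Then $|(A-B)\hat d|>3/(4\alpha)$. The rank-one update lowers $\|A-B\|_F^2$ by

$$|(A-B)\hat d|^2-|(\bar A-A)\hat d|^2\ge 1/(2\alpha^2),$$

and the projection does not raise it. So the test fails at most $2\alpha^2n^2M^2=2R$ times. The number of evaluations is therefore at most $1+2\lceil R\rceil+2R$.

Suppose that the test succeeds, and write $x=x^l$, $x^+=x^{l+1}$. The projection inequality and step 3 give

$$\alpha f(w)^T(w-u)\le(x-x^+)^T(x^+-u)+(x-w)^T(w-x^+)+|d|\,|w-x^+|\le\tfrac12|x-u|^2-\tfrac12|x^+-u|^2.$$

Thus the average of $f(w^l)^T(w^l-u)$ is at most $1/(2\alpha R)=\delta/2$. Replacing $f$ by $\ell_v$ costs at most $\tau M/2\le\delta/2$, and (2) shows that the output is a $\delta$-Newton point.

For general $s$, apply Proposition 3.1 with $\delta=\varepsilon M/2$ and $j=\lceil4/\varepsilon\rceil$. For affine $s$ we have $\ell_v=s$, so one call suffices. Alternatively, $n+1$ evaluations determine $s$ on $\Omega$. □

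**Remark.**

- The descent property of the Newton direction for $g$ is due to Marcotte and Dussault (1987). The recursion in Proposition 3.1 is the usual Frank–Wolfe recursion.
- JFN is an extragradient method with Broyden updates. Charging failed steps to a Frobenius norm follows Jiang and Mokhtari (2024) and Karmarkar et al. (2026). We add the choice of coordinates, which makes the bound valid on every $\Omega$.

## 4 The affine problem without Jacobians

All our hard mappings are built on the set

$$Y=\{y\in R^N:\ 1\ge y_1\ge\dots\ge y_N\ge0\},$$

whose vertices are the vectors $(1,\dots,1,0,\dots,0)$. This triangular configuration goes back to James (1964). As in Nemirovski (1992), we choose the hidden directions orthogonal to earlier queries. The difficulty is that $\Omega$ is fixed in advance, and its image under these directions must stay close to $Y$.

Let $n\ge3$ and

$$\kappa=15\sqrt{N\ln n/n},\qquad \rho=3\kappa\sqrt N=45N\sqrt{\ln n/n}.$$

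We consider words over the alphabet $\{1,\dots,n\}$, and write $\sigma|t$ for the prefix of length $t$ of a word $\sigma$.

**Proposition 4.1** *If $\kappa\le1/4$, there are vectors $\xi_w\in R^n$, indexed by the words of length $1,\dots,N$, with the following properties.*

P1) *For any two words of length $N$, the vectors indexed by their distinct prefixes have a Gram matrix within $\kappa$ of $I$ in spectral norm.*

P2) *$\sum_{i=1}^n\xi_{wi}\xi_{wi}^T\preceq9I$ for every word $w$ of length $0,\dots,N-1$.*

**Proof.** Take the $\xi_w$ independent with law $\mathcal N(0,I/n)$. The singular values of a matrix made of $p\le n$ of them lie within $\sqrt{p/n}+r/\sqrt n$ of $1$, except with probability $2e^{-r^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $r^2=8N\ln n$. The deviation is then at most $\kappa/3$ for $p\le2N$, and at most $2$ for $p=n$. These bounds imply P1 and P2. There are at most $2n^{2N}$ matrices to consider, so all the bounds hold together with positive probability. □

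For each word $\sigma$ of length $N$ put $v_\sigma=\sum_{t=1}^N\xi_{\sigma|t}$. Let $\Omega_0$ be the convex hull of these points. By P1, $|v|^2\le2N$ on $\Omega_0$.

**Proposition 4.2** *Let $\kappa\le1/4$. Suppose that at most $N$ points of $R^n$ are announced one at a time, and that vectors $a_1,\dots,a_N$ must be chosen in order at arbitrary moments of this process. One can make each $a_t$ orthogonal to all points announced before its choice, in such a way that the matrix $W$ with rows $a_t^T$ has singular values in $[1/2,2]$ and*

$$W\Omega_0\subset Y+\rho\mathbb B,\qquad |Wv_\sigma-\mathbf 1|\le\rho\ \text{ for some }\sigma. \tag{3}$$

**Proof.** We choose $\sigma$ one letter at a time and put $a_t=(I-\Pi_t)\xi_{\sigma|t}$, where $\Pi_t$ is the orthogonal projection on the span of the points announced so far. Orthonormalize these points in their order of arrival. Let $p_t\in R^N$ be the coordinate vector of $\Pi_t\xi_{\sigma|t}$, padded with zeros. We keep $X_t=\sum_{r\le t}p_rp_r^T$ small by the trace exponential argument of Ahlswede and Winter (2002).

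Let $\omega=18N/n$. By P2, the $n$ candidates $p$ for $p_t$ satisfy $\sum pp^T\preceq9I$, and hence $\sum|p|^2\le9N$. So at least half of them have $|p|^2\le\omega$. Over those, the average of $pp^T$ is at most $(\omega/N)I$. For each of them, the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric matrices gives

$$\operatorname{tr}e^{(X_{t-1}+pp^T)/\omega}\le\operatorname{tr}\big[e^{X_{t-1}/\omega}(I+2pp^T/\omega)\big].$$

Some letter therefore multiplies $\operatorname{tr}e^{X_{t-1}/\omega}$ by at most $1+2/N$, and we choose it. At the end, $\|X_N\|\le\omega(2+\ln N)\le\kappa^2$.

Thus $W$ is within $\kappa$, in spectral norm, of the matrix $W_0$ with rows $\xi_{\sigma|t}^T$. Together with P1, this bounds its singular values. If $\sigma'$ shares exactly $r$ initial letters with $\sigma$, P1 puts $W_0v_{\sigma'}$ within $\kappa\sqrt N$ of the vertex of $Y$ with $r$ ones. Finally, $|(W-W_0)v_{\sigma'}|\le\kappa\sqrt{2N}$, and (3) follows. □

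With the conventions $y_0=1$ and $y_{N+1}=0$, define

$$\Phi^0_t(y)=y_{t+1}-y_{t-1},\qquad s^0(v)=W^T\Phi^0(Wv).$$

The mapping $s^0$ is affine with a skew-symmetric matrix, so it is monotone. We use three facts about it.

First, telescoping gives

$$\Phi^0(y)^T(y-\mathbf 1)=1-y_N,\quad\forall y\in R^N. \tag{4}$$

Second, the linear part of $\Phi^0$ has spectral norm at most $2$. It maps each vertex of $Y$ to a vector of $\ell_1$ norm at most $3$, and vectors of $Y-Y$ have $\ell_\infty$ norm at most $1$. Expanding the bilinear form and using skew-symmetry, we obtain

$$W\Omega\subset Y+r\mathbb B\ \Longrightarrow\ M_1\le C(1+r^2). \tag{5}$$

Third, if $a_t^Tz=0$ for all $t\ge i$, then $s^0(z)$ is determined by $z$ and $a_1,\dots,a_i$.

**Proposition 4.3 (Function Evaluations)** *Let $n\ge3$ and $n\ge3600(k+1)\ln n$. There is a polytope $\Omega\subset R^n$ such that every $(k,0)$-method, on some affine $s\in S(\Omega,M)$ with skew-symmetric matrix, returns a point $v$ with*

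$$g(v)\ge cM\min\Big\{1,\frac{n}{(k+1)^2\ln n}\Big\}.$$

**Proof.** Let $N=k+1$, so that $\kappa\le1/4$. Let $\Omega=\Omega_0+2\rho P$, where $P$ is a polytope with $\mathbb B\subset P\subset2\mathbb B$.

We announce each query of the method to the procedure of Proposition 4.2, and choose $a_i$ just after the $i$-th query. By the third fact we can answer that query, and the answer remains correct for the final $s^0$. We then announce the output $v$ and choose the remaining vectors, so that $a_N^Tv=0$.

By (3) and the bounds on the singular values, $W\Omega\subset Y+9\rho\mathbb B$, and some $u\in\Omega$ has $Wu=\mathbf 1$. Hence (4) gives $g(v)\ge1$, and (5) gives $M_1\le C(1+\rho^2)$. This last bound is known in advance, so we may multiply all answers by $M/(C(1+\rho^2))$. □

**Proposition 4.4** *Let $\Omega$ be the unit simplex of $R^m$, with $m>(k+1)2^{k+1}$. Every $(k,0)$-method returns a point with $g\ge cM$ on some affine $s\in S(\Omega,M)$ with skew-symmetric matrix.*

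**Proof.** We proceed as above with $N=k+1$ and a different choice of the $a_i$. Let $I_0=\{1,\dots,m\}$. Consider the vectors of $[-1,1]^m$ that are supported on $I_{i-1}$ and orthogonal to the at most $i$ points announced so far. A vertex of this polytope has at most $i$ entries in $I_{i-1}$ different from $\pm1$. After a possible change of sign, it has at least $(|I_{i-1}|-i)/2$ entries equal to $1$. Call it $a_i$, and let $I_i$ be the set of these entries.

By induction $|I_i|\ge m2^{-i}-i$, so $I_N$ is nonempty and some column of $W$ equals $\mathbf 1$. Every other column has the form $(1,\dots,1,x,0,\dots,0)$ with $|x|\le1$. Thus $W\Omega\subset Y+\mathbb B$, and (4) and (5) conclude the proof. □

**Proposition 4.5** *If $n\ge C(k+2)^6$, there is a polytope $\Omega\subset R^n$ such that every randomized $(k,0)$-method, on some affine $s\in S(\Omega,M)$, returns a point with $g\ge cM$ with probability at least $1/2$.*

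**Proof.** Let $N=k+2$ and $\Omega=\Omega_0$. Draw $\sigma$ uniformly and take $a_t=\xi_{\sigma|t}$. By P1, (3) holds for this $\sigma$ and $\|W\|\le2$. Let $Z$ be an independent skew-symmetric matrix with independent standard normal entries above the diagonal, and put

$$s(v)=s^0(v)+\nu Zv=-a_1+(A+\nu Z)v,\qquad A=\sum_{t<N}(a_ta_{t+1}^T-a_{t+1}a_t^T).$$

Each of the $n^{2N}$ variables $v_{\sigma'}^TZv_{\sigma''}$ is normal with variance at most $4N^2$. Take $\nu=c/\sqrt{N^3\ln n}$. With probability at least $0.9$ we then have $\nu|u^TZv|\le1/8$ on $\Omega\times\Omega$, and so $M_1\le C$.

Fix the random seed of the method and give it $a_1$. We may assume that it asks for products of $A+\nu Z$ with orthonormal vectors $z_1,\dots,z_k$. Let $Q_i$ be the projection on the orthogonal complement of $z_1,\dots,z_i$. By skew-symmetry, the only new part of the $i$-th answer is its image under $Q_i$. Given $\sigma$ and the past, this part is normal with mean $Q_iAz_i$ and covariance $\nu^2Q_i$.

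Consider a second process in which this mean is $Q_iA_iz_i$, where $A_i$ keeps only the terms $t\le i$ of $A$. In that process $z_i$ depends on $\sigma$ only through $\sigma|i$. Hence P2 gives $E(a_t^Tz_i)^2\le9/n$ for $t>i$, and $E|(A-A_i)z_i|^2\le CN/n$. By the chain rule, the relative entropy of the second process with respect to the first is at most

$$CN^2/(\nu^2n)\le CN^5\ln n/n.$$

In the second process the output $v$ does not depend on the last letter of $\sigma$, so $E(a_N^Tv)^2\le18N/n$. If the constant in the hypothesis is large, the inequalities of Markov and Pinsker give $|a_N^Tv|\le1/8$ with probability at least $0.9$ in the true process.

When both events hold, (3) and (4) give $g(v)\ge1-\frac18-C\rho-\frac18\ge\frac12$. Averaging over the seed yields one admissible pair $(\sigma,Z)$ with the required property. A fixed rescaling finishes the proof. □

**Remark.**

- The entropic method of Nemirovski (2004), combined with (2), reaches gap $\varepsilon M$ for affine mappings on the simplex in $O(\varepsilon^{-1}\ln m)$ evaluations. So Proposition 4.4 has the exact order in $m$.
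- For $\varepsilon\le c/n$, Proposition 4.3 shows that forming the whole matrix by finite differences is optimal among deterministic methods, up to a factor $\ln n$.

## 5 The number of Jacobian evaluations

One Jacobian reveals all of $s^0$. We therefore cut the chain into $J$ blocks and switch each block on by a smooth gate. Within a block, a function evaluation reveals one new direction. A Jacobian evaluation reveals nothing beyond the end of the block.

The gates must preserve monotonicity, and their second derivatives must be of order $J$ in total, although many gates may be half open at once. Soft maxima are a standard tool in lower bounds for minimization (Garg et al., 2021). We obtain both properties by nesting them on a binary tree, with a different smoothing width at each scale.

### 5.1 The gates

Let $J\ge2$ be a power of two and let $\eta>0$. The variables are $U=(U_1,\dots,U_{J-1})$. Put $c_b=(9/5)^i$ when $2^i$ is the largest power of two dividing $b$, and let

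$$l_b(U)=\sum_{r=1}^bc_rU_r,\qquad 0\le b<J.$$

Fix a convex $C^\infty$ function $\psi$ with $\psi(z)=0$ for $z\le2$ and $\psi(z)=z-3$ for $z\ge4$. Then $0\le\psi'\le1$ and $z-3\le\psi(z)\le\max\{z,0\}$.

A dyadic interval $I\subset\{0,\dots,J-1\}$ has **scale** $i$ if it has $2^{i+1}$ elements. We denote its lower and upper halves by $I'$ and $I''$. Its **midpoint** is $m=\min I''$, and $c_m=(9/5)^i$. Summing over the powers of two gives

$$\sum_{b\in I,\ b>\min I}c_b\le10\cdot2^i. \tag{6}$$

For singletons let $V_{\{r\}}=l_r$, and let $P_b^{\{r\}}$ be $1$ if $b\le r$ and $0$ otherwise. For $I$ of scale $i$, let

$$z_I=\frac{V_{I''}-V_{I'}}{\eta3^i},\qquad V_I=V_{I'}+\eta3^i\psi(z_I),\qquad P_b^I=(1-\psi'(z_I))P_b^{I'}+\psi'(z_I)P_b^{I''}.$$

We write $V$ and $P_b$ when $I$ is the whole set. In this section, $\|\cdot\|$ is the norm of a multilinear form with respect to $\ell_\infty$.

**Proposition 5.1** *The following properties hold.*

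G1) *$V$ is convex, $\partial V/\partial U_b=c_bP_b$, and $1=P_0\ge P_1\ge\dots\ge0$.*

G2) *If $b\ge1$ and $U_r=0$ for all $r\ge b$, then near $U$ the function $V$ depends only on $U_1,\dots,U_{b-1}$.*

G3) *Everywhere, $\|\nabla^2V\|\le CJ/\eta$, $\|\nabla^qV\|\le C\eta^{1-q}$ for $q=3,4$, and $\|\nabla^qP_b\|\le C\eta^{-q}$ for $q\le3$.*

G4) *Let $U_1\ge\dots\ge U_{J-1}\ge0$, $b\ge1$ and $x_b=1+U_b/\eta$. Then $P_b=1$ if $U_b>4\eta J$, and*

$$\|\nabla P_b\|\le C\eta^{-1}x_b^{-3/4},\qquad\|\nabla^2P_b\|\le C\eta^{-2}x_b^{-3/2},\qquad\frac{\partial^2V}{\partial U_b^2}\le Cc_b^2\eta^{-1}x_b^{-21/10}.$$

**Proof.** $V_I$ is a convex, nondecreasing function of the pair $(V_{I'},V_{I''})$. So G1 follows by induction, together with $\partial V_I/\partial U_b=c_bP_b^I$. Induction also gives, for $I$ of scale $i$,

$$\max\{l_{\min I},\ l_{\max I}-\tfrac32\eta3^{i+1}\}\le V_I\le\max_{b\in I}l_b. \tag{7}$$

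*Proof of G2.* Let $I$ have scale $i$ and midpoint $m\ge b$. By (7), $V_{I''}\le l_{m-1}$ and $V_{I'}\ge l_{m-1}-\frac32\eta3^i$. Thus $z_I<2$, and $V_I=V_{I'}$ near $U$. Every $r\ge b$ is the midpoint of such an interval, so no $l_r$ with $r\ge b$ enters $V$ near $U$.

*Proof of G3.* The function $P_b^{I''}-P_b^{I'}$ vanishes unless $b\in I$ and $b>\min I$. So (6) gives

$$\|\nabla z_I\|\le C\eta^{-1}(2/3)^i,\qquad|\partial z_I/\partial U_b|\le c_b\eta^{-1}3^{-i}.$$

For $q\ge2$ we have

$$\nabla^qV_I=(1-\psi')\nabla^qV_{I'}+\psi'\nabla^qV_{I''}+\eta3^iR_q.$$

Here $R_q$ is a sum, with bounded coefficients, of products of at least two derivatives of $z_I$ whose orders add up to $q$. The first two terms form a convex combination, so it is enough to sum the last term over the scales.

- For $q=2$ the last term is at most $C\eta^{-1}(4/3)^i$. Hence $\|\nabla^2V_I\|\le C\eta^{-1}(4/3)^i$ and $\|\nabla^2z_I\|\le C\eta^{-2}(4/9)^i$.
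- For $q=3$ it is at most $C\eta^{-2}(8/9)^i$. Hence $\|\nabla^3V_I\|\le C\eta^{-2}$ and $\|\nabla^3z_I\|\le C\eta^{-3}3^{-i}$.
- For $q=4$ it is at most $C\eta^{-3}(2/3)^i$. Hence $\|\nabla^4V_I\|\le C\eta^{-3}$.

By G1 and $c_b\ge1$, these bounds cover $\nabla^2P_b$ and $\nabla^3P_b$.

Now let $p_i=P_b^I$, where $I$ is the interval of scale $i$ containing $b$, and let $p_{-1}=1$. Then $p_i$ is either $\psi'p_{i-1}$ or $(1-\psi')p_{i-1}+\psi'$. In both cases

$$\begin{aligned}\|\nabla p_i\|&\le\|\nabla p_{i-1}\|+C\|\nabla z_I\|,\\ \|\nabla^2p_i\|&\le\|\nabla^2p_{i-1}\|+C\big(\|\nabla z_I\|\,\|\nabla p_{i-1}\|+\|\nabla z_I\|^2+\|\nabla^2z_I\|\big).\end{aligned} \tag{8}$$

The first line also holds for the single partial derivative in $U_b$. Summing it gives $\|\nabla P_b\|\le C/\eta$.

*Proof of G4.* Let $i_0$ be the least integer $i\ge0$ with $U_b\le4\eta(5/3)^i$. We show by induction that $p_i\equiv1$ near $U$ for $i<i_0$. If $b\in I'$, this follows from $p_{i-1}\equiv1$. If $b\in I''$, then (7) gives $V_{I''}\ge l_m$ and $V_{I'}\le l_{m-1}$. So $z_I\ge c_mU_b/(\eta3^i)>4$, and $\psi'(z_I)\equiv1$ nearby.

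In particular $P_b=1$ when $U_b>4\eta J$. Summing (8) from $i_0$ onwards gives

$$\|\nabla P_b\|\le C\eta^{-1}(2/3)^{i_0},\quad\|\nabla^2P_b\|\le C\eta^{-2}(4/9)^{i_0},\quad|\partial P_b/\partial U_b|\le Cc_b\eta^{-1}3^{-i_0}.$$

It remains to note that $(5/3)^{i_0}\ge x_b/5$, $(5/3)^{3/4}<3/2$ and $(5/3)^{21/10}<3$. □

### 5.2 The gated mapping

**Proposition 5.2** *Let $J\ge2$ be a power of two, $L\ge1$ an integer and $N=JL$. There is a $C^\infty$ mapping $\Phi:R^N\to R^N$ with the following properties.*

A1) *$h^T\nabla\Phi(y)h\ge0$ for all $y\in Y$ and $h\in R^N$.*

A2) *$|\nabla\Phi(y)h|_1\le CJ$ and $|\nabla^2\Phi(y)[h,h']|_1\le CJ$ for $y\in Y$ and $h,h'\in Y-Y$.*

A3) *$\Phi(y)^T(y-\mathbf 1)\ge1/16$ for $y\in Y$ with $y_N\le1/2$.*

A4) *Let $y\in R^N$ have $y_t=0$ for all $t\ge i$. Then $\Phi_t(y)=0$ for $t>i$. If moreover $i\le bL$ with $b<J$, then near $y$ the mapping $\Phi$ depends only on $y_1,\dots,y_{bL}$, and its components of index above $bL$ vanish.*

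A5) *For $|y|_\infty\le2$, the mapping $\Phi$ and its derivatives of order at most three have norm at most $CN^4$ from $\ell_\infty$ to $\ell_1$.*

**Proof.** Put $y_0=1$ and $U_b=y_{bL}$, and regard $V$ and $P_b$ as functions of $y$. Let $\chi$ be a fixed $C^\infty$ function on $R$, with bounded derivatives, such that $\chi'(x)=(1+x)^{-1/20}$ for $x\ge0$. Let $\phi(x)=x+\eta\chi(x/\eta)$. For $x\ge0$ we have $1\le\phi'(x)\le2$, and

$$q(x)=-\phi''(x)=\frac1{20\eta}(1+x/\eta)^{-21/20}$$

is positive and decreasing. For $0\le t<N$ put

$$b(t)=\lfloor t/L\rfloor,\qquad\theta_t=P_{b(t)}^2,\qquad w_t=\phi(y_t)-\phi(y_{t+1}).$$

With $e_t$ the coordinate vectors, define

$$\Phi(y)=-\sum_{t=0}^{N-1}\theta_tw_te_{t+1}+\beta\eta\nabla V(y).$$

Here $\beta\ge1$ is an absolute constant fixed below, and $\eta=1/(80\beta J)$.

For $y\in Y$, let $m_t=y_t-y_{t+1}$ and $d_t=\phi'(y_{t+1})-\phi'(y_t)$. Then

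$$0\le m_t\le w_t\le2m_t,\qquad d_t\ge q(y_t)m_t,\qquad\sum_td_t\le1,\qquad y_t\le U_{b(t)}. \tag{9}$$

*Proof of A1.* Put $h_0=0$ and $H^2=h^T\nabla^2V(y)h$. Then $h^T\nabla\Phi(y)h=T_1+T_2+\beta\eta H^2$, where

$$T_1=\sum_t\theta_t\big(\phi'(y_{t+1})h_{t+1}^2-\phi'(y_t)h_th_{t+1}\big),\qquad T_2=-2\sum_tP_{b(t)}\,(\nabla P_{b(t)}^Th)\,w_th_{t+1}.$$

Let $r_t=\phi'(y_t)h_t^2$ and $\Gamma=\sum_t\theta_td_th_{t+1}^2$. From $2h_th_{t+1}\le h_t^2+h_{t+1}^2$ we get

$$T_1\ge\tfrac12\sum_t\theta_t(r_{t+1}-r_t)+\tfrac12\Gamma\ge\tfrac12\Gamma.$$

The last step is a summation by parts: $\theta_t$ is nonnegative and nonincreasing, $r_t\ge0$ and $r_0=0$.

For $b\ge1$, apply the Cauchy–Schwarz inequality to the positive semidefinite form $\nabla^2V$. With G1 and G4 this gives

$$|\nabla P_b^Th|\le\frac{H}{c_b}\Big(\frac{\partial^2V}{\partial U_b^2}\Big)^{1/2}\le C\sqrt\eta\,q(U_b)H.$$

For $b=0$ the left side is zero. By (9), $q(U_{b(t)})w_t\le2d_t$. Hence

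$$|T_2|\le C_1\sqrt\eta\,H\sum_tP_{b(t)}d_t|h_{t+1}|\le C_1\sqrt\eta\,H\sqrt\Gamma\le\tfrac12\Gamma+\tfrac12C_1^2\eta H^2.$$

The constant $C_1$ does not depend on $\eta$, $J$ or $L$. We take $\beta=\max\{1,C_1^2/2\}$, which proves A1.

*Proof of A2.* With $h_0=h'_0=0$, the sequences $h$ and $h'$ are bounded by $1$ and have total variation at most $2$. The sequences $\phi'(y_t)$ and $\phi''(y_t)$ are monotone, and are bounded by $2$ and $1/\eta$ respectively. The total variations of $\phi'(y_t)h_t$ and $\phi''(y_t)h_th'_t$ therefore give

$$\sum_t|\nabla w_t^Th|\le C,\qquad\sum_t|\nabla^2w_t[h,h']|\le C/\eta.$$

We also have $\sum_tw_t\le2$ and $\|\nabla\theta_t\|\le C/\eta$. By G4 and (9),

$$\sum_tw_t\|\nabla^2\theta_t\|\le\frac C{\eta^2}\sum_tm_t(1+y_t/\eta)^{-3/2}\le\frac C{\eta^2}\int_0^\infty(1+x/\eta)^{-3/2}dx\le\frac C\eta.$$

The product rule now bounds the first two derivatives of the sum in $\Phi$ by $C/\eta\le CJ$. Those of $\beta\eta\nabla V$ are at most $CJ$ by G3.

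*Proof of A3.* If $y_t\ge1/2$, then $U_{b(t)}>4\eta J$, so $\theta_t=1$. The intervals $[y_{t+1},y_t]$ with $y_t\ge1/2$ cover $[1/2,1]$. By (6), $\sum_bc_b\le5J$. Thus

$$\Phi(y)^T(y-\mathbf 1)\ge\sum_{t:\,y_t\ge1/2}m_t(1-y_{t+1})-5\beta\eta J\ge\int_{1/2}^1(1-x)dx-\frac1{16}=\frac1{16}.$$

*Proof of A4.* We have $w_t=0$ for $t\ge i$. If $bL\ge i$, then by G1 and G2 the functions $P_r$ with $r\ge b$ vanish near $y$. The other $P_r$ depend there only on $U_1,\dots,U_{b-1}$. Both assertions follow from the definition of $\Phi$.

*Proof of A5.* By G3 and the definition of $\phi$, each component of $\Phi$ and its derivatives of order at most three are bounded by $CJ^3$. There are $N$ components. □

### 5.3 The lower bound

**Proposition 5.3 (Jacobian Evaluations)** *Let $k,j\ge0$ be integers and $n\ge C[(k+1)(j+2)]^{13}$. There is a polytope $\Omega\subset R^n$ such that every $(k,j)$-method, on some $C^\infty$ mapping $s\in S(\Omega,M)$, returns a point $v$ with*

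$$g(v)\ge\frac{cM}{j+2}.$$

*The same holds on a unit simplex with sufficiently many vertices.*

**Proof.** Let $L=k+1$, let $J$ be the least power of two with $J\ge j+2$, and let $N=JL$. Let $\Lambda=CN^4$ be the bound in A5. By taking the constant in the hypothesis large, we make $\kappa\le1/4$ and make $\Lambda\rho N$ smaller than any prescribed absolute constant. Take $\Omega=\Omega_0$ and

$$s(v)=W^T\Phi(Wv)+\mu v,\qquad\mu=4\Lambda\rho.$$

We build $W$ by Proposition 4.2 while the method runs. We announce all its queries and its output, that is, at most $k+j+1\le N$ points.

Suppose that $a_1,\dots,a_{i-1}$ have been chosen when the method queries $z$. All later vectors will be orthogonal to $z$, so A4 applies at $Wz$. There are two cases.

*Case 1, a function evaluation.* We choose $a_i$. By A4, this determines $s(z)$.

*Case 2, a Jacobian evaluation.* We choose $a_i,\dots,a_{bL}$, where $bL$ is the least multiple of $L$ that is at least $i$. By A4, this determines $s$ near $z$.

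At most $k+jL<(J-1)L$ vectors are chosen in this way, so $b<J$ in Case 2. We choose the remaining vectors after the output $v$. Then $a_N^Tv=0$, and all answers agree with the final $s$.

We next check that $s$ is admissible. For $x\in\Omega$, (3) puts $Wx$ within $\rho$ of $Y$. By A1 and A5,

$$h^T\nabla s(x)h\ge-\Lambda\rho|Wh|^2+\mu|h|^2\ge0,$$

so $s$ is monotone on $\Omega$. For $h\in\Omega-\Omega$, the vector $Wh$ is within $2\rho$ of $Y-Y$, and $|h|^2\le8N$. Hence A2 and A5 give

$$\max\{M_1,M_2\}\le CJ+C\Lambda\rho+8\mu N\le C_2J$$

for an absolute constant $C_2$.

Finally, $Wv$ is within $\rho$ of a point $\bar y\in Y$, and $\bar y_N\le\rho\le1/2$. With $\sigma$ as in (3), A3 and A5 give

$$g(v)\ge s(v)^T(v-v_\sigma)\ge\Phi(\bar y)^T(\bar y-\mathbf 1)-C\Lambda\rho-4\mu N\ge\frac1{32}.$$

Multiplying all answers by $M/(C_2J)$ proves the first statement, since $J<2(j+2)$. The second follows from Proposition 2.1. □

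**Remark.**

- For $j\ge1$, Proposition 3.1 gives a $(0,j)$-method with gap at most $2M/(j+2)$. So in the dimensions of Proposition 5.3, the best deterministic guarantee is of order $M/(j+2)$, whether or not the $k$ function evaluations are used.
- The bound applies to methods that freeze the Jacobian, update it by secant formulas, or approximate its products with vectors by finite differences. It also holds if each Jacobian evaluation returns $s$ on a sufficiently small neighborhood of the query.
- There is no conflict with the Euclidean rates. They involve Euclidean Lipschitz constants and diameters, whose products can exceed $M$ by a power of $n$.
- A network of parallel arcs with one unit of demand has a unit simplex as its feasible set. Adding a common constant to the arc costs makes them positive there and changes neither $g$ nor $M$. Propositions 4.4 and 5.3 therefore hold for the network equilibrium problem with monotone asymmetric costs. These networks have exponentially many arcs.

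## 6 Conclusions

We have determined, up to a constant factor, how many Jacobians a deterministic method needs in the worst case for a smooth monotone variational inequality, when accuracy is measured in affine-invariant terms. The number is of order $1/\varepsilon$ whenever the dimension exceeds a fixed power of $1/\varepsilon$ and of the number of function evaluations. The damped Newton method attains it. At a fixed accuracy, a deterministic method can dispense with Jacobians only at the price of a number of function evaluations that grows as a power of the dimension, although that number is sublinear.

Three questions remain open. We have located this power only between $1/2$ and $2/3$, and the exponent $13$ in Proposition 5.3 has not been optimized. We do not know whether Proposition 5.3 extends to randomized methods. Finally, we do not know whether the polynomial lower bounds hold for flow polytopes of networks of polynomial size.
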